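# Fast Johnson-Lindenstrauss Embeddings of Optimal Dimension by Repeated Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bamberger and Krahmer showed that, for fixed accuracy, failure probability and $\delta>0$, any $p\le\exp(\mathcal O(N^{1-\delta}))$ points of $\mathbb R^N$ can be embedded into the optimal dimension in total time $\mathcal O(pN\log N)$. Their proof rests on restricted isometry theorems and fast matrix multiplication. We obtain the same guarantee with a different embedding, whose analysis needs only two textbook concentration inequalities. It also transforms each single point in time $\mathcal O(N\log N)$. A variant takes time $\mathcal O(N\log^6N)$ per point whenever the embedding dimension is below $N$. Both constructions contain fixed sign patterns, which are found by random choice rather than explicitly.

## Introduction – Norm-Preserving Random Maps

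A random linear map can lower the dimension of a finite data set while changing its Euclidean norms only slightly. We use the terminology of Bamberger and Krahmer [13].

**Definition (Johnson-Lindenstrauss Embedding).** Let $\epsilon,\eta\in(0,1)$ and $m<N$. A random matrix $\Phi\in\mathbb R^{m\times N}$ is a $(p,\epsilon,\eta)$-JLE if every set $E\subseteq\mathbb R^N$ of $p$ points satisfies
$$\mathbb P\Big(\big|\|\Phi x\|^2-\|x\|^2\big|\le\epsilon\|x\|^2\ \text{ for all }x\in E\Big)\ge1-\eta .$$

Here $\|\cdot\|$ is the Euclidean norm. Logarithms are natural, time means arithmetic operations, and $c,C,C_0$ are positive absolute constants. We write $Q_\lambda$ for the cube $[-\lambda,\lambda]^n$. A *sign matrix* is a diagonal matrix with independent uniform $\pm1$ entries.

For a power of two $n\ge4$, let $H$ be the normalized $n\times n$ Walsh-Hadamard matrix. It is symmetric and orthogonal, has entries $\pm n^{-1/2}$, and can be applied in time $\mathcal O(n\log n)$.

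We quote two inequalities.

- **Hoeffding's inequality.** If $X_1,\dots,X_M\in[-b,b]$ are independent, then $\mathbb P(|\sum_j(X_j-\mathbb EX_j)|>t)\le2e^{-t^2/(2Mb^2)}$ for $t>0$.
- **Convex concentration** [14, Theorem 6.10]. If $f:\mathbb R^n\to\mathbb R$ is convex and $b$-Lipschitz and $\xi$ is uniform on $\{\pm1\}^n$, then $\mathbb P(f(\xi)>\mathbb Ef(\xi)+t)\le e^{-t^2/(8b^2)}$ for $t>0$.

## Goals for a Simpler Proof

Fix $\epsilon,\eta,\delta\in(0,1)$ and let $p\le\exp(\mathcal O(N^{1-\delta}))$. We look for a JLE with the following properties.

1. Its dimension is $m=\Theta(\epsilon^{-2}\log(2p/\eta))$, which is the optimal order [7].
2. It transforms **all $p$ points** in time $\mathcal O(pN\log N)$.
3. It transforms **each single point** in time $\mathcal O(N\log N)$.

The main theorem of [13] achieves the first two goals and leaves a fast single-point transformation open. We achieve the first and the third, and the second follows by treating the points one at a time.

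## Existing Constructions and Their Proofs

The table shows, for fixed $\epsilon$ and $\eta$, when a cost of $\mathcal O(N\log N)$ per point is available.

| Construction | Optimal Dimension? | Bound for $\log p$ | Single Points? |
|---|---|---|---|
| Ailon, Liberty [11] | yes | $N^{1/2-\delta}$ | yes |
| Krahmer, Ward [3] | no | none | yes |
| Jain et al. [15] | yes | $N^{1/2}$ up to logarithms | yes |
| Bamberger, Krahmer [13] | yes | $N^{1-\delta}$ | only up to about $N^{1/2}$ |
| This note | yes | $N^{1-\delta}$ | yes |

The recent embeddings of Chiclana [12] stay within the square-root range. Those of Sun and Xu [9] lose logarithmic factors in the dimension.

The embedding of [13] is a product $GA$. The factor $A$ is a subsampled Hadamard matrix with random column signs. Its analysis combines the chaining argument of Rudelson and Vershynin [8] with the theorem of Krahmer and Ward [3]. The factor $G$ is a dense Bernoulli matrix [2], applied by the rectangular matrix multiplication of Lotti and Romani [4]. Our proof uses none of these four results.

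We show that a short product of Hadamard and sign matrices moves any fixed unit vector close to a cube of side $\mathcal O(n^{-1/2})$. The part inside the cube is subgaussian after the next random signs, and it stays so under all later rounds. The part outside is shorter, and the next round treats it in the same way. In the end only a subgaussian vector and a negligible remainder are left, so it suffices to sample coordinates.

Several ideas are borrowed.

- Spreading a vector with Hadamard and sign matrices is due to Ailon and Chazelle [10]. Ailon and Liberty [11] iterate this step using convex concentration.
- Truncation at geometrically decreasing levels comes from the work of Lyubarskii and Vershynin on Kashin representations [16]. Here it occurs only in the analysis, so the map remains linear. Truncation also appears in the analysis of [9].
- Lemma 1 is a weak restricted isometry estimate. Its proof applies Maurey's sampling argument to level sets, in the spirit of Bourgain [6] and Haviv and Regev [5].
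- Composing a coarse embedding with an optimal one follows [13].

## A Construction by Repeated Truncation I

We first need a fast orthogonal matrix whose small submatrices have small norm.

**Lemma 1 (Uncertainty Principle).** There is $\xi\in\{\pm1\}^n$ such that $V=H\operatorname{diag}(\xi)H$ satisfies
$$|\langle x,Vx\rangle|\le23\alpha\|x\|^2$$
for all $\alpha\in(0,\frac12]$ and all $x$ with at most $\alpha^4n/\log^4n$ nonzero entries. A uniformly random $\xi$ has this property with probability at least $1-n^{-\log n}$.

*Proof.* For an integer $M\ge\log n$, let $\mathcal F_M$ consist of the sets $\{i:|a_i|>t\}$, where $t\ge0$ and $a$ is a sum of $M$ signed columns of $\sqrt nH$, with repetitions allowed. Since $|a_i|\in\{0,\dots,M\}$, we have $|\mathcal F_M|\le(2n)^M(M+1)\le n^{2M}$. By Hoeffding's inequality, a random $\xi$ satisfies
$$\Big|\sum_{i\in S}\xi_i\Big|\le\sqrt{8M|S|\log n}\qquad\text{for all }M\ge\log n,\ S\in\mathcal F_M,\tag{1}$$
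except with probability $\sum_{M\ge\log n}2n^{-2M}\le n^{-\log n}$. Fix such a $\xi$.

Let $x$ be a unit vector with $s\le\alpha^4n/\log^4n$ nonzero entries. Put $z=\sqrt nHx$ and $L(\tau)=\{i:|z_i|>\tau\}$. Then $\|z\|^2=n$ and $\|z\|_\infty\le\|x\|_1\le\sqrt s$, so
$$n\langle x,Vx\rangle=\sum_i\xi_iz_i^2=\int_0^{\sqrt s}2\tau\sum_{i\in L(\tau)}\xi_i\,d\tau.\tag{2}$$

Fix $\tau\in[\alpha,\sqrt s]$ and set $M=\lceil5s\log n/(\alpha\tau)^2\rceil$, so that $\log n\le M\le6s\log n/(\alpha\tau)^2$. Draw $M$ columns of $\sqrt nH$ independently, taking column $j$ with probability $|x_j|/\|x\|_1$ and giving it the sign of $x_j$. If $a$ is their sum, then $z'=\|x\|_1a/M$ has mean $z$. Hoeffding's inequality gives
$$\mathbb P(\|z'-z\|_\infty>\alpha\tau)\le2n\cdot n^{-5/2}<1.$$
Hence, for some outcome, the set $S=\{i:|z_i'|>\tau\}\in\mathcal F_M$ satisfies
$$L((1+\alpha)\tau)\subseteq S\subseteq L((1-\alpha)\tau).$$
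In particular $|S|\le4n/\tau^2$, so the right side of (1) is at most $14\sqrt{sn}\log n/(\alpha\tau^2)$. The set $L(\tau)$ lies between the same two sets as $S$. Using the bound on $s$, we get
$$\Big|\sum_{i\in L(\tau)}\xi_i\Big|\le|L((1-\alpha)\tau)|-|L((1+\alpha)\tau)|+\frac{14\alpha n}{\tau^2\log n}.$$

Insert this in (2), and bound the sum by $n$ when $\tau<\alpha$. Since $\int_0^\infty2\tau|L(u\tau)|\,d\tau=n/u^2$ for $u>0$, and $\sqrt s/\alpha\le\sqrt n$,
$$|\langle x,Vx\rangle|\le\alpha^2+\Big(\frac1{(1-\alpha)^2}-\frac1{(1+\alpha)^2}\Big)+\frac{28\alpha\log(\sqrt s/\alpha)}{\log n}\le\alpha+8\alpha+14\alpha.\qquad\square$$

Fix one such $V$ in each dimension. A *round* is the random orthogonal matrix
$$W=HD'VD,$$
where $D$ and $D'$ are independent sign matrices.

**Lemma 2 (One Round).** Let $\theta\in(0,\frac12]$ and $\lambda=30/(\theta\sqrt n)$. If $\|x\|\le1$, then
$$\mathbb P\big(\operatorname{dist}(Wx,Q_\lambda)>\theta\big)\le2\exp(-c\,\theta^8n/\log^4n).$$

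*Proof.* Put $\alpha=\theta/30$. We start with a general estimate. Suppose that $U$ is orthogonal, $y\in Q_b$, $\|y\|\le1$, and every coordinate of $Z=UDy$ has variance at most $\sigma^2$. Then
$$\mathbb P\big(\operatorname{dist}(Z,Q_{\sigma/\alpha})>2\alpha\big)\le e^{-\alpha^2/(8b^2)}.\tag{3}$$
Indeed, the inequalities $(|t|-\mu)_+\le t^2/(4\mu)$ and $\mathbb EZ_i^4\le3(\mathbb EZ_i^2)^2\le3\sigma^2\,\mathbb EZ_i^2$ give
$$\mathbb E\operatorname{dist}(Z,Q_{\sigma/\alpha})^2\le\frac{\alpha^2}{16\sigma^2}\sum_i\mathbb EZ_i^4\le\alpha^2.$$
The distance is a convex $b$-Lipschitz function of the diagonal of $D$, so convex concentration yields (3).

Now let $s=\alpha^4n/\log^4n$ and $b=\sqrt{2/s}$. Call an entry *large* if its modulus exceeds $b$. A vector of norm at most one has at most $s/2$ large entries. Write $x=x'+x''$, where $x'$ consists of the large entries of $x$.

The support of $x'$ and the positions of the large entries of $VDx'$ together comprise at most $s$ indices. Since $V$ is symmetric, Lemma 1 bounds the norm of its principal submatrix on these indices by $23\alpha$. Thus $VDx'$ is always within $23\alpha$ of $Q_b$.

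The coordinates of $VDx''$ have variance at most $b^2$. By (3), this vector is within $2\alpha$ of $Q_{b/\alpha}$, except with probability $e^{-\alpha^2/(8b^2)}$. Outside this exceptional event, $VDx$ is within $25\alpha$ of its nearest point $y$ in $Q_{2b/\alpha}$.

Condition on $D$. We have $\|y\|\le1$, so the coordinates of $HD'y$ have variance at most $1/n$. By (3) again, $HD'y$ is within $2\alpha$ of $Q_{1/(\alpha\sqrt n)}=Q_\lambda$, except with probability $e^{-\alpha^4/(32b^2)}$.

Altogether $\operatorname{dist}(Wx,Q_\lambda)\le27\alpha\le\theta$, except with probability $2\exp(-\alpha^8n/(64\log^4n))$. $\square$

## A Construction by Repeated Truncation II

Call a random vector $w$ *$\sigma$-subgaussian* if $\mathbb Ee^{\langle z,w\rangle}\le e^{\sigma^2\|z\|^2/2}$ for all $z$. A sum of $\sigma_t$-subgaussian vectors $w_t$ is $\sigma$-subgaussian with $\sigma=\sum_t\sigma_t$. No independence is needed, because convexity gives
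$$e^{\langle z,\sum_tw_t\rangle}\le\sum_t\frac{\sigma_t}{\sigma}\,e^{\langle\sigma z/\sigma_t,\,w_t\rangle}.$$

**Lemma 3 (Repeated Truncation).** Let $W_0,\dots,W_T$ be independent rounds, $\theta\in(0,\frac12]$ and $\|x\|=1$. Then $W_T\cdots W_0x=w+r$, where $w$ is $60/(\theta\sqrt n)$-subgaussian and
$$\mathbb P(\|r\|>\theta^T)\le2T\exp(-c\,\theta^8n/\log^4n).$$

*Proof.* Take $\lambda$ from Lemma 2 and set $r_0=x$. For $0\le t<T$, let $f_t$ be the point of $Q_{\lambda\theta^t}$ nearest to $W_tr_t$, and put $r_{t+1}=W_tr_t-f_t$. Then
$$W_T\cdots W_0x=\underbrace{\sum_{t<T}W_T\cdots W_{t+1}f_t}_{w}+\underbrace{W_Tr_T}_{r}.$$

Condition on $W_0,\dots,W_{t-1}$. If $\|r_t\|\le\theta^t$, then Lemma 2, applied to $r_t/\theta^t$, gives $\|r_{t+1}\|\le\theta^{t+1}$ except with the probability stated there. A union bound over $t$ proves the claim about $r$.

The $t$-th summand of $w$ has the form $UDf_t$, where $D$ is the rightmost sign matrix of $W_{t+1}$ and $U$ is orthogonal. The matrix $D$ is independent of $(U,f_t)$, and
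$$\mathbb E_De^{\langle z,UDf_t\rangle}=\prod_i\cosh\big((U^\top z)_i(f_t)_i\big)\le e^{\lambda^2\theta^{2t}\|z\|^2/2}.$$
So this summand is $\lambda\theta^t$-subgaussian, and $\sum_t\lambda\theta^t\le2\lambda$. $\square$

Let $m\le n$ be a power of two. Divide the $n$ coordinates into $m$ equal blocks, and independently choose a uniform index $i_j$ from the $j$-th block. Define
$$Rx=\sqrt{n/m}\,(x_{i_1},\dots,x_{i_m}).$$

**Lemma 4 (Sampling).** Let $K\ge1$ and $\epsilon\in(0,1)$. If $w$ is $K/\sqrt n$-subgaussian and independent of $R$, then
$$\mathbb P\big(\big|\|Rw\|^2-\|w\|^2\big|>\epsilon\big)\le2\exp\big(-\epsilon^2m/(400K^4)\big).$$

*Proof.* Put $v=\sqrt n\,w/K$, $X_j=v_{i_j}^2$ and $Y_j=X_j-\mathbb E_RX_j$. Then $\|Rw\|^2-\|w\|^2=\frac{K^2}m\sum_jY_j$.

For $|\beta|\le\frac18$, comparing power series gives $e^{\beta y}\le1+\beta y+64\beta^2e^{|y|/8}$. Since $|Y_j|\le X_j+\mathbb E_RX_j$, Jensen's inequality gives $\mathbb E_Re^{|Y_j|/8}\le(\mathbb E_Re^{X_j/8})^2\le\mathbb E_Re^{X_j/4}$. The indices are independent, so
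$$\mathbb E_Re^{\beta\sum_jY_j}\le\mathbb E_R\prod_j\big(1+64\beta^2e^{X_j/4}\big)=\mathbb E_R\sum_{J\subseteq\{1,\dots,m\}}(64\beta^2)^{|J|}e^{\sum_{j\in J}X_j/4}.$$

Now fix $J$ and the indices, which are distinct. Let $g$ be an independent standard Gaussian vector on the coordinates $i_j$, $j\in J$. As $v$ is $1$-subgaussian,
$$\mathbb E_we^{\sum_{j\in J}X_j/4}=\mathbb E_g\mathbb E_we^{\langle g,v\rangle/\sqrt2}\le\mathbb E_ge^{\|g\|^2/4}=2^{|J|/2}.$$
Therefore $\mathbb Ee^{\beta\sum_jY_j}\le(1+64\sqrt2\beta^2)^m\le e^{100\beta^2m}$. Markov's inequality with $\beta=\pm\epsilon/(200K^2)$ finishes the proof. $\square$

Our basic embedding is the following product of independent factors:
$$\Phi(n,m,\theta)=R\,W_T\cdots W_0\in\mathbb R^{m\times n},\qquad T=\Big\lceil\frac{\log n}{\log(1/\theta)}\Big\rceil.$$
It can be applied in time $\mathcal O(Tn\log n)$.

**Corollary (One Stage).** Let $\theta\in(0,\frac12]$, $\epsilon\in(0,1)$ and $k\ge\frac12$. Suppose that the powers of two $m\le n$ satisfy
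$$m\ge C\theta^{-4}\epsilon^{-2}k\qquad\text{and}\qquad n\ge C\theta^{-8}(k+\log n)\log^4n\tag{4}$$
for a sufficiently large $C$. Then $\Phi=\Phi(n,m,\theta)$ satisfies $\mathbb P(|\|\Phi x\|^2-1|>\epsilon)\le e^{-k}$ for every unit vector $x$.

*Proof.* Note that $T\le n$. By Lemma 3 and Lemma 4 with $K=60/\theta$, we have
$$\|r\|\le1/n\qquad\text{and}\qquad\big|\|Rw\|^2-\|w\|^2\big|\le\epsilon/2$$
with probability at least $1-e^{-k}$. On this event $\|r\|$ and $\|Rr\|$ are at most $n^{-1/2}$. Since $\|w+r\|=1$, we also have $\|w\|\le2$ and $\|Rw\|\le3$. Hence $|\|w\|^2-1|\le3/\sqrt n$ and $|\|\Phi x\|^2-\|Rw\|^2|\le7/\sqrt n$. These two errors add up to at most $\epsilon/2$, because $n\ge m\ge C\epsilon^{-2}$. $\square$

## Speeding Up the Embedding Using a Second Stage

The choice $\theta=\frac12$ gives the optimal dimension but needs logarithmically many rounds. A polynomially small $\theta$ gives a larger dimension with a bounded number of rounds. We apply the second choice first, so that the long product acts in a smaller space.

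**Result.** There is an absolute constant $C_0$ with the following property. Let $\epsilon,\eta\in(0,1)$ and $p\ge1$, and let $m$ be the least power of two with $m\ge C_0\epsilon^{-2}\log(2p/\eta)$.

(a) If $m<N$, there is a $(p,\epsilon,\eta)$-JLE in $\mathbb R^{m\times N}$ that transforms each point in time $\mathcal O(N\log^6N)$, with an absolute implied constant.

(b) If $m\le N^{1-\delta}$ with $\delta\in(0,1)$, there is one that transforms each point in time $\mathcal O(N\log N)$, with an implied constant depending only on $\delta$.

*Proof.* Put $k=\log(2p/\eta)$ and $C_0=144C$. Then $k\le m$, and the first condition in (4) holds for $\theta=\frac12$ and accuracy $\epsilon/3$.

(a) Since $k<N$, the second condition holds for $\theta=\frac12$ and some power of two $n\ge N$ with $n=\mathcal O(N\log^4N)$. Pad the input with zeros and apply $\Phi(n,m,\frac12)$. This takes time $\mathcal O(n\log^2n)$, and the failure probability is at most $pe^{-k}\le\eta$.

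(b) By (a), we may assume that $N$ is large in terms of $\delta$. By padding, we may assume that it is a power of two. Let $n$ be the least power of two with $n\ge N^{1-\delta/2}$, and take independent matrices
$$\Phi_1=\Phi(N,n,N^{-\delta/16}),\qquad\Phi_2=\Phi(n,m,\tfrac12).$$
For $\Phi_1$ and accuracy $\epsilon/3$, the conditions (4) read
$$n\ge9CN^{\delta/4}\epsilon^{-2}k,\qquad N\ge CN^{\delta/2}(k+\log N)\log^4N.$$
For $\Phi_2$, the remaining condition is $n\ge256C(k+\log n)\log^4n$. All three hold for large $N$, because $k\le9C\epsilon^{-2}k\le N^{1-\delta}$.

Given $x\in E$, apply the corollary to $\Phi_1$ and $x$. Then apply it, conditionally on $\Phi_1$, to $\Phi_2$ and $\Phi_1x$. Except with probability $2e^{-k}=\eta/p$, the product $\Phi_2\Phi_1$ changes $\|x\|^2$ by a factor in
$$[(1-\epsilon/3)^2,(1+\epsilon/3)^2]\subseteq[1-\epsilon,1+\epsilon].$$
A union bound over $E$ shows that $\Phi_2\Phi_1$ is a $(p,\epsilon,\eta)$-JLE.

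The matrix $\Phi_1$ has $\lceil16/\delta\rceil+1$ rounds and takes time $\mathcal O(N\log N)$. The matrix $\Phi_2$ takes time $\mathcal O(n\log^2n)=\mathcal O(N)$. $\square$

For fixed $\epsilon,\eta$ and $p\le\exp(\mathcal O(N^{1-\delta}))$, we have $m\le N^{1-\delta/2}$ once $N$ is large. Part (b), with $\delta/2$ in place of $\delta$, then embeds all $p$ points into the optimal dimension in time $\mathcal O(pN\log N)$. All three goals are met.

## Discussion

Part (b) gives the guarantee of Bamberger and Krahmer without processing the points together. Part (a) answers their question about single points whenever $m<N$. Some limitations remain.

- The sign patterns of Lemma 1 depend only on the dimension, but they are not explicit. They can be drawn at random with the rest of the matrix. This adds $\exp(-\Omega(\log^2N))$ to the failure probability, which is negligible for fixed $\eta$.
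- The constants are large, and we make no claim about practical speed.
- The arXiv version of [13] states the total time as $\mathcal O(pN\log m)$. This agrees with our bound for $m\ge N^{1/4}$. For smaller $m$ it is already attained by Ailon and Liberty [11], and we do not reprove it.

Our embedding is not the matrix $GA$. For completeness, the appendix verifies the time $\mathcal O(pN\log N)$ for that particular matrix. Nothing above depends on it.

## Appendix – The Product GA

Fix $\epsilon,\eta,\delta\in(0,1)$ and let $p\le\exp(\mathcal O(N^{1-\delta}))$. In [13], $G$ has size $m\times n$ with $m=\Theta(\log(2p))$ and $n=\Theta(m\log^4N)$. The factor $A$ costs $\mathcal O(N\log N)$ per point, so it suffices to apply $G$ to $p$ vectors in time $\mathcal O(pN)$. We do this directly from an identity of Schönhage [1], in the spirit of [4].

Fix an integer $q$ with $q^\delta>2e^4$, and put $\rho=q^2+1$. Extend $u,v\in\mathbb R^{(q-1)\times(q-1)}$ to $q\times q$ arrays so that $u$ has zero last column and zero column sums, while $v$ has zero last row and zero row sums. For $x,y\in\mathbb R^q$, $g\in\mathbb R^{q\times q}$ and $h\in\mathbb R$, expanding in $t$ gives
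$$\sum_{i,j}(x_i+tu_{ij})(y_j+tv_{ij})(h+t^2g_{ij})-h\sum_ix_i\sum_jy_j=t^2\Big(x^\top gy+h\sum_{i,j<q}u_{ij}v_{ij}\Big)+\mathcal O(t^3).$$
The left side has $\rho$ products. With $\gamma=(g,h)\in\mathbb R^\rho$, the identity therefore reads
$$X^\top\operatorname{diag}(Z\gamma)\,Y=t^2\big(g\oplus hI_{(q-1)^2}\big)+\mathcal O(t^3),$$
where $X,Y,Z$ are fixed matrices over $\mathbb R[t]$ with $\rho$ rows and at most $\rho$ columns.

Replace $X,Y,Z$ by their $\ell$-th Kronecker powers, and let $\gamma\in(\mathbb R^\rho)^{\otimes\ell}$. Such a $\gamma$ consists of one arbitrary $q^{|S|}\times q^{|S|}$ block $\gamma_S$ for each $S\subseteq\{1,\dots,\ell\}$. Up to a reordering of coordinates, the coefficient of $t^{2\ell}$ on the left becomes
$$\bigoplus_S\gamma_S\otimes I_{(q-1)^{2(\ell-|S|)}}.$$
This holds for product tensors $\gamma$ by multiplying the identities, and hence for all $\gamma$ by linearity. Working modulo $t^{2\ell+1}$, one Kronecker factor at a time, we can apply this matrix in time $\mathcal O(\ell^2\rho^\ell)$.

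Pad $G$ to size $q^d\times q^d$ with $q^d=\mathcal O(n)$. Take $\ell=qd$, and set $\gamma_S=G$ whenever $|S|=d$. One application then multiplies $G$ by
$$B=\binom{qd}{d}(q-1)^{2(q-1)d}\ge\big(q(q-1)^{2(q-1)}\big)^d$$
vectors. Since $\rho/q\le2q$ and $(\rho/(q-1)^2)^{q-1}\le e^4$, the cost per vector is
$$\mathcal O\big(d^2(2e^4q)^d\big)=\mathcal O(n^{1+\delta})=\mathcal O(N).$$
If $p\ge B$, use $\lceil p/B\rceil$ batches. Otherwise $p<B\le\rho^\ell=N^{\mathcal O(1)}$. Then $m$ and $n$ are polylogarithmic in $N$, and ordinary multiplication suffices. $\square$
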